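\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Spontaneous Symmetry Breaking, Multiplicities, and the End of the Ramp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chaotic system with a spontaneously broken symmetry has two candidates for its Heisenberg time. One belongs to a single vacuum. The other belongs to a symmetry sector, and is $K$ times longer if the irrep occurs $K$ times in the space of vacua. We ask which of them ends the ramp. For the Winer--Swingle random matrix model with GUE blocks, any finite group and uniform tunneling, we compute the large-$N$ connected spectral form factor at the band center exactly, for all times and every finite ratio of tunneling rate to level spacing. It is singular at both times and at every integer multiple in between: at $j$ vacuum Heisenberg times, its derivative of order $2j^2-1$ jumps. Breaking $G$ to $G'$ enhances the form factor for all times, tunneling rates and nonnegative charge filters if and only if $(G,G')$ is a Gelfand pair. For any fully broken non-Abelian finite group, weak uniform tunneling produces a second dip, in which the total form factor falls below that of the unbroken symmetry, by a factor that is unbounded as the group varies.
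\end{abstract}

\section{Introduction}

The subject of this paper is the late-time spectral form factor (SFF) of a chaotic system with spontaneous symmetry breaking (SSB). Winer and Swingle~\cite{WS} modeled such a system by identical random matrices, one for each vacuum, joined by weak tunneling. They computed the ramp and found that SSB typically raises it above the ramp of an unbroken symmetry. Their method does not reach the Heisenberg time.

Their non-Abelian models raise a question with no Abelian counterpart. Let a finite group $G$ be broken to $G'$, so that the vacua form the set $\Phi=G/G'$, and decompose
\begin{equation}
\mathbb C^\Phi=\bigoplus_R R^{\oplus K_R},\qquad d_R=\dim R .
\end{equation}
We list only irreps with $K_R\ge1$. Sector $R$ has $K_R$ times the level density of one vacuum. If each vacuum has Heisenberg time $1$, the sector has Heisenberg time $K_R$. When the tunneling rate is comparable to the level spacing, at which of these times does the ramp end? And does the enhancement survive them?

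The case $K_R=1$ is a problem of parametric level correlations, solved by Simons and Altshuler~\cite{SA}; see also~\cite{EM}. Two identical chaotic cells were treated in~\cite{DKMS} by matching short-time and long-time approximations. Exact crossovers to the GUE are known from the classical ensembles and from Poisson or equally spaced levels~\cite{Pandey,Forrester,KS}. The closest calculation is that of Barney et al.~\cite{BRP}, for weakly coupled \emph{independent} GUE blocks. For tunneling much faster than the level spacing, there is a predicted correction near the Heisenberg time~\cite{AA,WS2}. We know of no exact result for identical blocks with $K_R\ge2$.

Our definitions are as follows. Write $H=\bigoplus_R I_{d_R}\otimes H_R$. Fix a real, continuous, compactly supported $f\ne0$, and let $X_R=\tr[e^{iTH_R}f(H_R/L)]$. For $T>0$, the connected form factor between two sectors is
\begin{equation}
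S_{RR'}(T)=\lim_{L\to\infty}\lim_{N\to\infty}\frac{2\pi}{L\int f^2}\left(\E[X_RX_{R'}^*]-\E[X_R]\,\E[X_{R'}^*]\right),
\label{eq:def}
\end{equation}
where $N$ is the Hilbert space dimension of one vacuum. The window thus contains many levels, but a vanishing fraction of the spectrum. A charge filter $F_R\ge0$ gives
\begin{equation}
S_F=\sum_{R,R'}F_RF_{R'}d_Rd_{R'}S_{RR'},\qquad
S_F^{\rm unb}=\sum_RF_R^2d_R^2\min(T,K_R).
\end{equation}
The second expression describes an unbroken symmetry, that is, independent GUE blocks with the same level densities. The total SFF has $F=1$ and is denoted $S$.

Section~\ref{sec:model} defines the model and states the exact formula, and Section~\ref{sec:proof} proves it. Section~\ref{sec:sing} finds the singularities. Section~\ref{sec:hier} decides when SSB enhances the SFF at all times, and measures the failure for fully broken groups. Two limiting arguments are placed in appendices.

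\section{Discrete SSB With Slow Tunneling}
\label{sec:model}

Let $i$ run over the orbits of $G$ on $\Phi^2$. Write $|i|$ for the size of an orbit, $\bar i$ for its transpose and $M_i$ for its $0$--$1$ matrix. The model of~\cite{WS} is
\begin{equation}
H=I\otimes H_0+H_{\rm tun},\qquad H_{\rm tun}=\sum_iM_i\otimes h_i,\qquad h_{\bar i}=h_i^\dagger .
\end{equation}
Apart from this constraint the $N\times N$ blocks are independent. The block $h_i$ is GUE if $i=\bar i$ and complex Ginibre otherwise, with entries of variance $r_i$. We take $H_0$ to be GUE with entries of variance $4N$, so that its level density at $E=0$ tends to $1/2\pi$. The vacuum Heisenberg time is then $1$, and $r_i$ is a golden rule rate. We hold the $r_i$ fixed as $N\to\infty$.

Call the tunneling \emph{uniform} if $r_i=r/|i|$ for some $r>0$. For a fully broken group this says that all the rates are equal. Uniform tunneling gives $H_{\rm tun}$ the density $\propto\exp(-\tr H_{\rm tun}^2/2r)$ on $G$-invariant Hermitian operators. By Schur's lemma,
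\begin{equation}
H_R=I_{K_R}\otimes H_0+\sqrt{s_R}\,V_R,\qquad s_R=r/d_R,
\label{eq:blocks}
\end{equation}
where the $V_R$ are independent GUE matrices of size $K_RN$ with entries of variance one.

\subsection{The SFF at All Times}

For two sectors, abbreviate
\[
K=K_R,\quad K'=K_{R'},\quad s=s_R,\quad s'=s_{R'},\quad \delta=\delta_{RR'},\quad n=KK'-\delta .
\]
For parameters $a,a'$, define rational functions of $q$ by $Q_0=1$ and
\begin{align}
Y(q)&=\frac{(q+a)(q+a')}{q(q+a+a')}=1+\frac{aa'}{q(q+a+a')},\\
Q_j(q)&=\frac1{j!^2}\mathop{\Res}_{\xi=\eta=0}\ \left(\det\left[\frac1{q+\xi_l+\eta_m}\right]_{l,m=1}^j\right)^2
\prod_{l=1}^j\frac{e^{-\xi_l}(1-a/\xi_l)^K}{\big(1+\frac{a'}{q+\xi_l}\big)^{K'}}\,
\frac{e^{-\eta_l}(1-a'/\eta_l)^{K'}}{\big(1+\frac{a}{q+\eta_l}\big)^{K}} .
\label{eq:Q}
\end{align}
The residue is taken in all $2j$ variables.

\begin{theorem}\label{thm:main}
For the blocks \eqref{eq:blocks}, with any $s_R>0$, the limit \eqref{eq:def} exists for every $T>0$. With $a=sT$ and $a'=s'T$, it equals
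\begin{equation}
S_{RR'}(T)=\delta\, T+\frac{e^{[(T-K)a+(T-K')a']/2}}{aa'}
\sum_{\substack{0\le j\le\min(K,K')\\ j<T}}(-1)^j\oint\frac{dq}{2\pi i}\,e^{(T-j)q}\,Y(q)^{n}\,Q_j(q),
\label{eq:main}
\end{equation}
where the contour encloses all poles.
\end{theorem}

The SFF is therefore an elementary function between consecutive integers. For $T\le1$ only $j=0$ contributes. If also $s=s'$, expanding in powers of $1/(q+a)$ gives
\begin{equation}
S_{RR'}(T)=\delta\,T+nT\,e^{-(K+K')a/2}\,{}_1F_2\!\left(n+1;2,\tfrac32;\tfrac14a^2T^2\right).
\end{equation}
As $T\to0$ at fixed $a,a'$, formula \eqref{eq:main} gives $S_{RR'}/T\to\delta+ne^{-(Ka+K'a')/2}$. This is the transfer matrix ramp of~\cite{WS}.

For $R\ne R'$, $K=K'=1$ and $s=s'$, we have $Q_1=a^2/(q+a)^2$, and we recover the known parametric form factor~\cite{SA},
\begin{equation}
S_{RR'}(T)=e^{-a\max(T,1)}\,\frac{\sinh\big(a\min(T,1)\big)}{a}.
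\label{eq:SA}
\end{equation}
The first new case is $K=2$. It occurs in the example of $S_3$ acting on itself in~\cite{WS}. With $p=q+a$,
\begin{equation}
\begin{gathered}
S_{RR}(T)=T+\frac{e^{-2a}}{a^2}\sum_{0\le j\le2,\ j<T}(-e^{a})^j\oint\frac{dp}{2\pi i}\frac{e^{(T-j)p}\,P_j(p)}{(p^2-a^2)^3},\\
P_0=p^6,\qquad P_1=a^2(p-a)^2\big((a+2)p+2a\big)^2+2a^4p^2,\qquad P_2=a^8/p^2 .
\end{gathered}
\end{equation}

\section{Deriving the SFF}
\label{sec:proof}

As in~\cite{KS,BRP}, we average over the perturbation first and over $H_0$ second. The degeneracy turns the second step into an average of powers of ratios of characteristic polynomials.

\subsection{Review of Two Known Formulas}

Let $g_s(u)=(2\pi s)^{-1/2}e^{-u^2/2s}$ and $\chi(z)=\det(z-H_0)$. Given $H_0$, the eigenvalues of $H_R$ form a determinantal process~\cite{BH,Johansson} with kernel
\begin{equation}
\cK(x,y)=\int_{\mathbb R}dv\,g_s(v)\oint\frac{dz}{2\pi i}\,g_s(z-x)\,k(y+iv,z),\qquad
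k(w,z)=\frac{[\chi(w)/\chi(z)]^K-1}{w-z}.
\label{eq:kernel}
\end{equation}
The contour runs counterclockwise around the real axis. Subtracting $1$ removes the pole at $z=w$ and leaves the residues at the eigenvalues unchanged. Repeated eigenvalues are covered by continuity.

The second input is Theorem 1.3.2 of Borodin and Strahov~\cite{BS}, in our units. For distinct points $w_l\in\mathbb C$ and $z_m\notin\mathbb R$, with $\epsilon_m=\operatorname{sgn}\Im z_m$,
\begin{equation}
\lim_{N\to\infty}\E\prod_{l=1}^\nu\frac{\chi(w_l)}{\chi(z_l)}
=\frac{\det\left[e^{-i\epsilon_m(w_l-z_m)/2}/(w_l-z_m)\right]}{\det\left[1/(w_l-z_m)\right]} .
\label{eq:BS}
\end{equation}
Appendix~\ref{app:N} shows that this extends to coinciding points. It also shows that we may take the limit inside \eqref{eq:kernel}, and inside a product of two such kernels.

\subsection{Averaging Over $H_0$}

By \eqref{eq:BS}, the mean of $[\chi(w)/\chi(z)]^K$ tends to $\psi_K(w,z)=e^{-i\epsilon K(w-z)/2}$, where $\epsilon=\operatorname{sgn}\Im z$. The mean of $k$ then tends to $i\int_0^{-\epsilon K/2}e^{i\kappa(w-z)}d\kappa$. The two Gaussian integrals in \eqref{eq:kernel} contribute $e^{\pm s\kappa^2/2}$, which cancel, so
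\begin{equation}
\E\,\cK(x,y)\to\frac{\sin(K(x-y)/2)}{\pi(x-y)} .
\label{eq:sine}
\end{equation}

Next, let $\Psi$ be the limiting mean of $[\chi(w)/\chi(z)]^K[\chi(w')/\chi(z')]^{K'}$. If $z$ and $z'$ lie in the same half plane, \eqref{eq:BS} factorizes and the two ratios are uncorrelated. So take $\Im z<0<\Im z'$. Then $\Psi$ depends only on
\[
\omega=z-z',\qquad\alpha=w-z,\qquad\alpha'=w'-z' .
\]

\begin{lemma}\label{lem:swap}
With $a=-i\alpha$, $a'=i\alpha'$ and $q=i\omega-a-a'$,
\begin{equation}
\Psi=e^{-(Ka+K'a')/2}\,Y(q)^{KK'}\sum_{j=0}^{\min(K,K')}(-1)^je^{-jq}Q_j(q).
\label{eq:swap}
\end{equation}
\end{lemma}

\begin{proof}
This is the familiar expansion of a ratio average in swaps~\cite{CFS}, in a form that allows points to coincide. Start with distinct points and multiply them all by $i$. Call the resulting sets $W,Z$, each of size $K$, and $W',Z'$, each of size $K'$. Write $(A,B)=\prod_{x\in A,y\in B}(x-y)$, and $\Sigma A$ for the sum of the elements of $A$. Laplace expansion of \eqref{eq:BS} along the $Z$ columns, followed by Cauchy's determinant formula, gives
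\begin{equation}
\sum_{A\sqcup B=W\cup W',\ |A|=K}e^{(\Sigma A-\Sigma Z-\Sigma B+\Sigma Z')/2}\,\frac{(A,Z')(Z,B)}{(A,B)(Z,Z')} .
\label{eq:laplace}
\end{equation}
Each term arises from the term $A=W$ by exchanging a subset $I\subset W$ with a subset $J\subset W'$ of the same size $j$. This multiplies it by
\[
(-1)^je^{\Sigma J-\Sigma I}\,\frac{(I,Z)(J,Z')(I,W'\setminus J)(J,W\setminus I)}{(I,Z')(J,Z)(I,W\setminus I)(J,W'\setminus J)} .
\]
Put $\phi(x)=e^{-x}(x,Z)(x,W')/[(x,W)(x,Z')]$. By Cauchy's formula again, the multiplier equals
\[
\Big(\det\big[1/(x-y)\big]_{x\in I,y\in J}\Big)^2\ \prod_{x\in I}\Res_x\phi\ \prod_{y\in J}\Res_y\frac1\phi .
\]
Its sum over $I$ and $J$ is therefore
\[
\frac1{j!^2}\oint\prod_{l=1}^j\frac{dx_l\,dy_l}{(2\pi i)^2}\frac{\phi(x_l)}{\phi(y_l)}\ \Big(\det\big[1/(x_l-y_m)\big]\Big)^2,
\]
with each $x_l$ circling $W$ and each $y_l$ circling $W'$.

Now merge each of the four sets to a point, so that $W-W'=q$, $Z-W=a$ and $W'-Z'=a'$. Substituting $x_l=W+\xi_l$ and $y_l=W'-\eta_l$ turns the integral into $(-1)^je^{-jq}Q_j$. The term $A=W$ becomes $e^{-(Ka+K'a')/2}Y^{KK'}$.
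\end{proof}

Define
\begin{equation}
D(\omega;\alpha,\alpha')=\frac{\Psi-\psi_K(w,z)\psi_{K'}(w',z')}{(w-z)(w'-z')}
-\delta\,\frac{\Psi-\psi_K(w',z)\psi_K(w,z')}{(w'-z)(w-z')} .
\label{eq:D}
\end{equation}
The two fractions are the limiting covariances of $k(w,z)$ with $k(w',z')$, and of $k(w',z)$ with $k(w,z')$. In the first, the primed factor belongs to sector $R'$.

\begin{lemma}\label{lem:bound}
The function $\omega^{KK'}D$ extends to an entire function of exponential type in $(\omega,\alpha,\alpha')$. For $\Im\omega\le-1$,
\[
|D|\le C e^{C(|\alpha|+|\alpha'|)}|\omega|^{-2}.
\]
\end{lemma}

\begin{proof}
If an entire function of exponential type vanishes on a hyperplane, its quotient by the corresponding linear form has exponential type, by the maximum principle. Multiply both determinants in \eqref{eq:BS} by $\prod(w_l-z_m)$, keeping the signs $\epsilon_m$ fixed. The denominator becomes a product of two Vandermonde determinants. The numerator becomes an exponential polynomial, antisymmetric in the $w_l$ and within each group of $z_m$ of equal sign. So $\omega^{KK'}\Psi$ is entire of exponential type. Each numerator in \eqref{eq:D} vanishes where its denominator does, since one of the two ratios is then constant. This proves the first claim.

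Put $\mu=1+|\alpha|+|\alpha'|$. For $|\omega|\le10\mu$ the bound follows from the first claim. For $|\omega|>10\mu$, compute \eqref{eq:Q} on unit circles. Then $Y-1$ and each $Q_j$ with $j\ge1$ are $O(\mu^C|\omega|^{-2})$, while $|e^{-q}|\le e^{\mu}$. Hence $\Psi-\psi_K\psi_{K'}=O(e^{C\mu}|\omega|^{-2})$. By the maximum principle, such a bound survives division by $\alpha\alpha'$. In the second fraction of \eqref{eq:D}, the numerator is $O(e^{C\mu})$ and the denominator has modulus at least $|\omega|^2/2$.
\end{proof}

\subsection{Dealing With the Fourier Transform}

Given $H_0$, the pair correlation within a sector is $\cK(x,x)\cK(y,y)-\cK(x,y)\cK(y,x)$, and different sectors are independent. By \eqref{eq:sine} and \eqref{eq:D}, the covariance of the level densities at separation $x$ therefore tends to
\begin{equation}
\delta\left(\frac K{2\pi}\delta_0(x)-\frac{\sin^2(Kx/2)}{\pi^2x^2}\right)+2\Re c(x),
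\label{eq:cov}
\end{equation}
where $\delta_0$ is the Dirac mass and
\[
c(x)=\frac1{4\pi^2}\int du\,dv\,du'\,dv'\ g_s(u)g_s(v)g_{s'}(u')g_{s'}(v')\,D(x+u-u';\,iv-u,\,iv'-u') .
\]
Here $u\in\mathbb R-i$, $u'\in\mathbb R+i$ and $v,v'\in\mathbb R$. The configuration with $z$ above the axis and $z'$ below supplies the complex conjugate of $c$.

By Lemma~\ref{lem:bound}, $c$ is integrable. The limit $L\to\infty$ in \eqref{eq:def} is thus $2\pi$ times the Fourier transform of \eqref{eq:cov}:
\[
S_{RR'}(T)=\delta\min(T,K)+2\pi\big[\hat c(T)+\hat c(-T)^*\big],\qquad\hat c(t)=\int e^{itx}c(x)\,dx .
\]

For an entire function $h$ of exponential type, with $u$ on any horizontal line,
\begin{equation}
\int du\,dv\ g_s(u)g_s(v)\,e^{-itu}\,h(iv-u)=e^{-st^2/2}\,h(ist).
\label{eq:mean}
\end{equation}
To see this, complete the square, shift $u$ to $\mathbb R-ist$, and apply the mean value property to the rotation invariant Gaussian that remains. Change variables from $x$ to $\omega=x+u-u'$ and use \eqref{eq:mean} twice. Lemma~\ref{lem:bound} justifies the exchange of integrals, and we obtain
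\begin{equation}
2\pi\hat c(t)=e^{-(s+s')t^2/2}\int_{\Im\omega=-2}\frac{d\omega}{2\pi}\,e^{it\omega}\,D(\omega;ist,-is't).
\label{eq:chat}
\end{equation}
For $t<0$ we close the contour downward and get zero.

For $t=T>0$, the parameters of Lemma~\ref{lem:swap} are $a=sT$ and $a'=s'T$. When $R=R'$ we have $(w'-z)(w-z')=(q+a)^2$ and $a^{-2}-(q+a)^{-2}=a^{-2}Y^{-1}$. So in all cases
\begin{equation}
D=\frac{e^{-(Ka+K'a')/2}}{aa'}\Big[Y^n\sum_j(-1)^je^{-jq}Q_j-1\Big]+\delta\,\frac{e^{-K(q+a)}}{(q+a)^2}.
\label{eq:Dq}
\end{equation}
Equation \eqref{eq:chat} becomes the Bromwich integral $\int\frac{dq}{2\pi i}e^{T(q+(a+a')/2)}D$. Move the line to the right of all poles of the individual terms, and invert term by term.

The functions $Y^n-1$ and $Y^nQ_j$ for $j\ge1$ are $O(q^{-2})$. The $j$th term therefore gives zero for $T\le j$, and the sum of its residues for $T>j$. The last term of \eqref{eq:Dq} gives $\delta\max(T-K,0)$, which combines with $\delta\min(T,K)$ to make $\delta\,T$. This proves Theorem~\ref{thm:main}. \qed

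For $T>\min(K,K')$, all terms of \eqref{eq:chat} close upward together. By Lemma~\ref{lem:bound} the only pole is at $\omega=0$, so
\begin{equation}
S_{RR'}(T)=\delta K+e^{-(s+s')T^2/2}\oint_0\frac{d\omega}{2\pi}\,e^{iT\omega}D(\omega;isT,-is'T).
\label{eq:late}
\end{equation}

\section{Where the Ramp Ends}
\label{sec:sing}

For $1\le j\le K=K_R$, put $a=js_R$ and define
\begin{equation}
A_j(R)=a^{j^2-1}e^{-(K-j)a/2}\det\left[b_{K-j-l+m}\right]_{l,m=1}^j,\qquad\sum_kb_kt^k=(1+t)^Ke^{at}.
\end{equation}

\begin{theorem}\label{thm:sing}
For the blocks \eqref{eq:blocks}, with any $s_R>0$, the function $S_{RR'}$ is real analytic on $T>0$ except at $T=1,\dots,\min(K,K')$. At such a point $T=j$ it has $2j^2-2$ continuous derivatives, and its derivative of order $2j^2-1$ jumps by
\[
(-1)^jA_j(R)A_j(R').
\]
Every $A_j(R)$ is strictly positive. Hence the total SFF is singular exactly at $T=1,\dots,\max_RK_R$, with jumps $(-1)^j\big(\sum_{R:K_R\ge j}d_RA_j(R)\big)^2$.
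\end{theorem}

\begin{proof}
Each term of \eqref{eq:main} is analytic in $T$, and the $j$th is switched on at $T=j$. With $\Delta$ the Vandermonde determinant, Cauchy's formula shows that the squared determinant in \eqref{eq:Q} is $q^{-2j^2}\Delta(\xi)^2\Delta(\eta)^2(1+O(1/q))$. Therefore
\[
Y^nQ_j=q^{-2j^2}\big(\Lambda_j(K,a)\Lambda_j(K',a')+O(1/q)\big),\qquad
\Lambda_j(K,a)=\frac1{j!}\Res\,\Delta(\xi)^2\prod_le^{-\xi_l}(1-a/\xi_l)^K .
\]
The $j$th contour integral thus begins with $\Lambda_j(K,a)\Lambda_j(K',a')\,(T-j)^{2j^2-1}/(2j^2-1)!$.

By Heine's identity, $\Lambda_j$ is the Hankel determinant of the moments
\[
\Res_{\xi=0}\,\xi^ke^{-\xi}(1-a/\xi)^K=(-a)^{k+1}b_{K-1-k}.
\]
Reversing its columns gives $\Lambda_j=\pm a^{j^2}\det[b_{K-j-l+m}]$, with a sign that depends only on $j$. This proves the formula for the jump.

By the dual Jacobi--Trudi identity~\cite{Mac}, the last determinant is the Schur function of a rectangle $\lambda$ with $K-j$ rows and $j$ columns. It is evaluated on the union of $K$ unit variables and the exponential specialization with parameter $a$. Its value is
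\[
\sum_{\mu\subset\lambda}s_{\lambda/\mu}(1^K)\,f^\mu\,\frac{a^{|\mu|}}{|\mu|!},
\]
where $f^\mu$ counts standard tableaux. All terms are nonnegative, and the term $\mu=\lambda$ is positive.
\end{proof}

The kink therefore stays at the Heisenberg time of a single vacuum at every finite tunneling rate. At the Heisenberg time of the sector, only the derivative of order $2K^2-1$ jumps. For $K=3$, the jumps occur in the first, seventh and seventeenth derivatives.

The exponent $2j^2$ is the one familiar from Haldane's expansion of a one-dimensional fluid in density harmonics~\cite{Haldane}. The last jump in $S_{RR}$ is $(-1)^K(Ks)^{2K^2-2}$. This agrees with the fast-tunneling formula of~\cite{AA,WS2} for $K^2-1$ modes of decay rate $Ks$. The earlier jumps carry factors $e^{-j(K-j)s}$ and are absent from that formula.

\section{When Does SSB Enhance the SFF?}
\label{sec:hier}

\subsection{Gelfand Pairs}

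The pair $(G,G')$ is called a Gelfand pair if no irrep is repeated in $\mathbb C^\Phi$. Examples are all Abelian groups, a dihedral group acting on a polygon, and a symmetric group acting on a simplex.

\begin{theorem}\label{thm:gelfand}
If $(G,G')$ is a Gelfand pair, then $S_F(T)\ge S_F^{\rm unb}(T)$ for all rates $r_i\ge0$, all filters $F\ge0$ and all $T>0$.

Otherwise, take uniform tunneling of any strength and a sector with $K=K_R\ge2$, and put $n=K^2-1$. As $T\to\infty$,
\begin{equation}
S_{RR}(T)-K\sim-\frac{s^{n-2}\,T^{2n-3}}{2^n(n-1)!}\,e^{-sT(T-K)} .
\label{eq:tail}
\end{equation}
So the filter that selects $R$ has $S_F(T)<S_F^{\rm unb}(T)$ at all sufficiently late times.
\end{theorem}

\begin{proof}
For a Gelfand pair, $M_i$ acts on $R$ as a scalar $m_i(R)$. The blocks $H_R=H_0+\sum_im_i(R)h_i$ are real linear combinations of independent GUE matrices. Each is GUE with variance $4N+O(1)$, so $S_{RR}=\min(T,1)$.

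The difference of two blocks has variance $2\gamma=\sum_ir_i|m_i(R)-m_i(R')|^2$. If $\gamma=0$, the blocks coincide and $S_{RR'}=\min(T,1)$. Otherwise their correlation coefficient is $1-\gamma/4N+O(N^{-2})$. After rescaling each block by $1+O(1/N)$, the pair has the law \eqref{eq:blocks} with $K=K'=1$ and $s=s'\to\gamma$. The convergence in Appendix~\ref{app:N} is locally uniform in the energies and in $s$, so \eqref{eq:SA} applies. Thus $S_{RR'}>0$ for $R\ne R'$, which proves the first claim.

For the second claim, insert \eqref{eq:Dq} into \eqref{eq:late}, where the pole is at $q=-2a$. The $j$th term contributes $e^{-a(T-K)}e^{-2a(K-j)}$ times a polynomial in $T$, $a$ and $1/a$. Since $a=sT$, the terms with $j<K$ are exponentially smaller than the right side of \eqref{eq:tail}.

The term $j=K$ is the single term $A=W'$ of \eqref{eq:laplace}, which gives
\[
(-1)^KY^{K^2}Q_K=\left(\frac{-a^2}{q(q+2a)}\right)^{K^2}.
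\]
With $q=u-2a$, its contribution is
\[
-e^{-a(T-K)}\mathop{\Res}_{u=0}\frac{e^{(T-K)u}}{(a-u)^2}\left(\frac{a^2}{u(2a-u)}\right)^n .
\]
The residue is asymptotic to $a^{-2}(a/2)^nT^{n-1}/(n-1)!$, which proves \eqref{eq:tail}.
\end{proof}

The sum rule of~\cite{BRP,WS2} suggests that an enhancement within one sector must be repaid at some later time. It does not constrain the total SFF in the same way, because levels in different sectors do not repel. We now show that for a fully broken non-Abelian group, even the total is suppressed.

\subsection{Full SSB and a Second Dip}

For weak tunneling, each level of $H_0$ splits into a narrow multiplet, and late times probe its internal structure. This picture was used for doublets in~\cite{DKMS}. Appendix~\ref{app:weak} derives its general form from \eqref{eq:late}.

\begin{lemma}\label{lem:weak}
Take uniform tunneling, and let $r\to0$ with $\theta=rT^2>0$ fixed. Then
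\[
S(T)\to\mathcal S(\theta)=\E\Big|\sum_Rd_R\tr e^{i\sqrt{\theta/d_R}\,\mathcal V_R}\Big|^2,
\]
where the $\mathcal V_R$ are independent $K_R\times K_R$ GUE matrices with entries of variance one.
\end{lemma}

When $G'$ is trivial we have $K_R=d_R$. The profile $\mathcal S$ then starts at $|G|^2$ and tends to $\sum_Rd_R^3$, which is the plateau of the unbroken symmetry. For Abelian $G$ it equals $|G|+(|G|^2-|G|)e^{-\theta}$ and decreases monotonically.

\begin{theorem}\label{thm:dip}
Let $G$ be any non-Abelian finite group, fully broken, with uniform tunneling. Then $\mathcal S(\theta)\ge|G|/2$ for all $\theta$, and there is a $\theta_*\in(0,6)$ with
\[
\mathcal S(\theta_*)<\sum_Rd_R^2\min(d_R,6)\le6|G| .
\]
Consequently, for all sufficiently small $r$, the total SFF at $T=\sqrt{\theta_*/r}$ satisfies
\[
\frac{S(T)}{S^{\rm unb}(T)}<\min\left(1,\ 6\sqrt{k(G)/|G|}\right),
\]
where $k(G)$ is the number of conjugacy classes.
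\end{theorem}

\begin{proof}
For a $d\times d$ GUE matrix $\mathcal V$, let $Z_d=\tr e^{i\sqrt{\theta/d}\,\mathcal V}$. By independence,
\[
\mathcal S=m(\theta)^2+\sum_Rd_R^2\Var Z_{d_R},\qquad m(\theta)=\sum_Rd_R\,\E Z_{d_R}.
\]

\emph{The variances.} Let $U$ be the compression of multiplication by $e^{i\sqrt{\theta/d}\,x}$ to the span of the first $d$ Hermite functions. The determinantal structure of the GUE gives
\[
\Var Z_d=d-\tr UU^\dagger,\qquad\det U=\E\, e^{i\sqrt{\theta/d}\,\tr\mathcal V}=e^{-\theta/2}.
\]
Since $U$ is a nonzero contraction, $1-|\det U|^2\le\Var Z_d<d$. The Gaussian Poincar\'e inequality also gives $\Var Z_d\le\theta$.

\emph{The lower bound.} For $\theta\ge1$, the variances contribute at least $(1-e^{-1})|G|$. For $\theta\le1$, the inequality $\cos x\ge1-x^2/2$ gives $m\ge|G|/2$, so $m^2\ge|G|/2$.

\emph{The upper bound.} It suffices to find a zero of $m$ in $(0,6)$. Since $m(0)=|G|$, we show that $m(6)<0$. With $u=1/d$, the standard Laguerre formula~\cite{HT} reads
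\[
\frac{\E Z_d}d=\frac{e^{-\theta u/2}}{d}L^{(1)}_{d-1}(\theta u)
=e^{-\theta u/2}\sum_{k\ge0}\frac{(-\theta)^k}{k!\,(k+1)!}\prod_{l=1}^k(1-lu).
\]
At $\theta=6$ the nonzero terms alternate in sign, and their moduli do not increase from $k=1$ onward. The sum is therefore at most its truncation at $k=4$, which is
\[
-\tfrac1{20}-u\left(\tfrac32-\tfrac{21}4u+\tfrac{27}2u^2-\tfrac{54}5u^3\right).
\]
For $0\le u\le\frac12$ the bracket is at least $\frac32-\frac{21}4u+\frac{81}{10}u^2>\frac35$. On the same interval $1+12u\ge e^{3u}$. Hence $\E Z_d/d\le-\frac1{20}$ for every $d\ge2$, whereas $\E Z_1=e^{-3}<\frac1{20}$.

A non-Abelian group has $|G/[G,G]|\le|G|/2$ one-dimensional irreps. They carry at most half of the weight $\sum_Rd_R^2=|G|$, so $m(6)<0$.

Finally, for small $r$ we have $S^{\rm unb}(T)=\sum_Rd_R^3$. This is at least $|G|^{3/2}k(G)^{-1/2}$ by the power mean inequality, and Lemma~\ref{lem:weak} gives the last claim.
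\end{proof}

For the symmetric group on $\ell$ letters, $k(G)$ is the number of partitions of $\ell$. The suppression factor is then at most $(\ell!)^{-1/2+o(1)}$.

\section{Discussion}

The multiplicities $K_R$ control how the ramp ends. With uniform tunneling, a sector of multiplicity $K$ has $K$ Heisenberg singularities of increasing smoothness, and the total SFF is analytic after the vacuum Heisenberg time exactly for Gelfand pairs. These are also exactly the pairs for which the enhancement found in~\cite{WS} holds for all times, rates and charge filters. Theorems~\ref{thm:main} and~\ref{thm:sing} use only the block form \eqref{eq:blocks}, so they also describe the lifting of a $K$-fold degeneracy of a GUE spectrum by a GUE perturbation.

Several cases remain open. When an irrep is repeated, our results require the block form \eqref{eq:blocks}, which nonuniform rates do not in general provide. We expect the positions and orders of the singularities to persist for generic rates, but we have not proved this. For partially broken non-Gelfand patterns, we have shown suppression with a charge filter, but not for the total SFF. Spontaneously broken time reversal leads to a GOE perturbation, for which \eqref{eq:kernel} is unavailable.

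\appendix

\section{Appendix: The Large-$N$ Limit}
\label{app:N}

We need one moment bound. For each positive integer $m$ and each $C_0$, there is a constant $C$, independent of $N$, such that
\begin{equation}
\E\left|\frac{\chi(w)}{\chi(z)}\right|^{2m}\le e^{C|\Im z|}\qquad\text{if }|\Im z|\ge\tfrac12\text{ and }|w-z|\le C_0|\Im z| .
\label{eq:moment}
\end{equation}

To prove it, put $\zeta(\lambda)=(w-z)/(z-\lambda)$ and $h=|1+\zeta|^{2m}-1$ for real $\lambda$. Since $|\zeta|\le C_0$, we have $-1\le h\le2m\Re\zeta+C|\zeta|^2$. Let $\Pi$ be the Hermite projection kernel of $H_0$ and $\rho_N$ its level density. The operator $\Pi h\Pi$ is Hermitian with eigenvalues at least $-1$. The left side of \eqref{eq:moment} therefore satisfies
\[
\E\left|\frac{\chi(w)}{\chi(z)}\right|^{2m}=\det(1+\Pi h\Pi)\le\exp\int h\rho_N .
\]
In terms of $\mathcal G(z)=\int\rho_N(\lambda)\,d\lambda/(z-\lambda)$,
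\[
\int\zeta\rho_N=(w-z)\,\mathcal G(z),\qquad\int|\zeta|^2\rho_N=|w-z|^2\,\frac{|\Im\mathcal G(z)|}{|\Im z|}.
\]
So it is enough to bound $\mathcal G$ uniformly. The expected number of GUE eigenvalues in any half-line differs from its semicircle value by $O(1)$, uniformly in $N$~\cite{GT}. After an integration by parts, $\mathcal G$ differs by $O(1/|\Im z|)$ from the semicircle transform, whose modulus is at most $\frac12$ in our units. This proves \eqref{eq:moment}.

By H\"older's inequality, the averages in \eqref{eq:BS} are now locally bounded holomorphic functions on $|\Im z_m|>\frac12$. By Vitali's theorem they converge locally uniformly, including at coinciding points. The same holds for the mean of $k$ and of a product of two $k$'s. We use Cauchy's formula in $w$ to handle the division by $w-z$, both here and in the next bound.

To dominate the integrals in \eqref{eq:kernel}, choose the contour to depend on $v$:
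\[
z=u\pm i\left(1+\tfrac14(|u|+|v|)\right),\qquad u\in\mathbb R .
\]
Let $x,y$ range over a compact set, and $s$ over a compact subset of $(0,\infty)$. Then \eqref{eq:moment} applies with $w=y+iv$, and
\[
|g_s(v)g_s(z-x)|\le Ce^{-(u^2+v^2)/C},\qquad\big(\E|k(w,z)|^2\big)^{1/2}\le Ce^{C(|u|+|v|)} .
\]
Cauchy--Schwarz and dominated convergence give the limits of the mean of one kernel and of a product of two kernels, locally uniformly in all parameters. This suffices for \eqref{eq:def}, since $f$ has compact support. The limiting integrands grow at most exponentially, by Lemma~\ref{lem:bound}, so the contours can be returned to $\Im z=\pm1$.

\section{Appendix: Weak Tunneling}
\label{app:weak}

We prove Lemma~\ref{lem:weak}. Put $\varepsilon=1/T$, $\sigma=\theta/d_R$ and $\sigma'=\theta/d_{R'}$. Rescaling $\omega$ in \eqref{eq:late} gives
\begin{equation}
S_{RR'}=\delta K+e^{-(\sigma+\sigma')/2}\oint_{|\omega|=1}\frac{d\omega}{2\pi}\,e^{i\omega}\,\varepsilon D(\varepsilon\omega;i\varepsilon\sigma,-i\varepsilon\sigma').
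\label{eq:scaled}
\end{equation}

Multiply all arguments of \eqref{eq:BS} by $\varepsilon$, and let $\mathcal C=[1/(w_l-z_m)]$. The first-order change in the numerator matrix has rank one, so the ratio is
\[
1-\tfrac{i\varepsilon}2\sum_m\epsilon_m(\mathcal C^{-1}\mathbf 1)_m+O(\varepsilon^2).
\]
The function $\prod_l\frac{\lambda-w_l}{\lambda-z_l}=1+\sum_m\frac{c_m}{\lambda-z_m}$ vanishes at each $w_l$, so $\mathcal C^{-1}\mathbf 1=-(c_m)_m$. The ratio is therefore
\begin{equation}
1+\frac\varepsilon{2\pi}\,{\rm p.v.}\!\int_{\mathbb R}\left(\prod_l\frac{\lambda-w_l}{\lambda-z_l}-1\right)d\lambda+O(\varepsilon^2).
\label{eq:first}
\end{equation}

Let $k_0$ and $k_0'$ be the function $k$ for $\chi(z)=z$, with exponents $K$ and $K'$. Set
\[
\mathcal D(w,z;w',z')=k_0(w,z)k_0'(w',z')-\delta\,k_0(w',z)k_0(w,z').
\]
Applying \eqref{eq:first} to each term of \eqref{eq:D}, we find for $\Im z<0<\Im z'$ that
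\begin{align*}
\varepsilon D(\varepsilon\omega;\varepsilon\alpha,\varepsilon\alpha')&\to\int_{\mathbb R}\frac{d\lambda}{2\pi}\,\mathcal D(w-\lambda,z-\lambda;w'-\lambda,z'-\lambda)\\
&=-i\mathop{\Res}_{\zeta=0}\mathcal D(\zeta+\omega+\alpha,\zeta+\omega;\zeta+\alpha',\zeta).
\end{align*}
By Lemma~\ref{lem:bound}, the left side has a Laurent series in $\varepsilon$ whose coefficients are holomorphic for $\omega\ne0$. We have identified its leading coefficients on an open set. The convergence therefore holds locally uniformly for all $\omega\ne0$, and \eqref{eq:scaled} tends to
\begin{equation}
\delta K+e^{-(\sigma+\sigma')/2}\mathop{\Res}_{z=z'=0}\,e^{i(z-z')}\,\mathcal D(z+i\sigma,z;z'-i\sigma',z').
\label{eq:small}
\end{equation}

On the other hand, \eqref{eq:kernel} with $\chi(z)=z$ and variance $\sigma$ is the correlation kernel of $\sqrt\sigma\,\mathcal V_R$. Integrate the resulting pair correlation against $e^{i(x-y)}$, using \eqref{eq:mean} in each variable. The result is the second term of \eqref{eq:small}, and the diagonal contributes $\delta K$. Hence
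\[
S_{RR'}\to\E\left[\tr e^{i\sqrt\sigma\,\mathcal V_R}\,\tr e^{-i\sqrt{\sigma'}\,\mathcal V_{R'}}\right].
\]
Summing with weights $d_Rd_{R'}$ proves the lemma. \qed

\end{document}
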